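# The Value of a Biased Forecaster without a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can a decision-maker who has no prior and makes no payments gain from an informed but biased forecaster? Under the calibration test he may gain nothing. We determine what he can guarantee over a long horizon by committing to an arbitrary rule. We assume that states and actions are finite, that states are exogenous and observed ex post, and that the expert prefers one fixed lottery over actions to another by a fixed margin in every state. A lower semicontinuous payoff guarantee is attainable on all stationary ergodic processes if and only if it is feasible in a static problem in which the expert can hide information but cannot invent it. Feasible guarantees that are continuous and convex are attained uniformly over all processes. The rules make every best response asymptotically honest.

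Suppose there is a safe action that the expert likes least. On every process, the decision-maker then secures half of the full-information gain over that action if her preferences are known. He secures a fraction $1/(d+1)$ if she earns unknown commissions on the $d$ other actions. Both constants are optimal in the worst case.

Keywords: strategic forecasting, calibration, prior-free mechanism design, Blackwell order, approachability.

JEL Codes: C73, D82, D83.

## 1 Introduction

An investor who does not know how returns are generated can still check whether an analyst's forecasts are calibrated. Jain and Perchet [2024] study what a biased analyst does when she faces this check. For stationary ergodic processes with finitely many conditional distributions, she obtains the value of a Bayesian persuasion problem.

This can be costly for the investor. Suppose an asset returns $+1$ with probability $m<1/2$ and $-1$ otherwise, independently across days. The analyst knows each return in advance and is paid for each purchase. She announces $1/2$ on all good days and on equally many bad days, and $0$ on the rest. These forecasts are calibrated. An investor who follows them, and buys when indifferent, buys on a fraction $2m$ of the days and earns nothing. Honest forecasts would have earned him $m$ per day. No test that accepts honest forecasters can object, because this is the honest record of a less informed analyst.

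Jain and Perchet compare two heuristics for the decision-maker, calibration and regret minimization, and end by asking how strategic misreporting can be removed or limited. We take up the underlying design problem. Among all rules that a decision-maker without a prior could adopt, what can he guarantee?

In our model a receiver commits to a rule that maps messages and past states into actions. A sender knows the process, may observe private signals, and best responds. There are no transfers. The receiver knows neither the process nor the quality of her information, and he may not know her preferences. We assume that some fixed lottery over actions is better for her than another, by a fixed margin in every state.

Our main result (Theorem 4) reduces this problem to a static *disclosure problem*, in which the sender exhibits an information structure no more informative than her own. A bounded lower semicontinuous guarantee is attainable in all stationary ergodic environments exactly when some disclosure mechanism secures it. If the guarantee is also continuous and convex, as a share of the full-information payoff is, it is then attained uniformly over all environments. For such guarantees, arbitrary processes are no harder than i.i.d. ones. In every environment, each best response to our rules consists of asymptotically honest forecasts.

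The difficulty is that the receiver must act before he has seen the evidence on which the static mechanism depends. Without stationarity, the past does not predict that evidence. The evidence is also noisy, while the static mechanism may be discontinuous. We smooth the mechanism in a way that nearly preserves incentives. We then use approachability to deliver, on average, outcomes that are only determined in hindsight.

The reduction yields sharp constants. Suppose the receiver has a safe action that the sender likes least. If he knows her preferences, he can asymptotically secure half of the full-information gain on every process (Theorem 9). In the example, he buys on a fraction $m$ of the days whether or not she blurs her forecasts as above, so she has no reason to do so. If she earns unknown commissions on $d$ assets, he can secure a fraction $1/(d+1)$ (Theorem 10). Neither constant can be improved in general. Without a safe action, and with known preferences, he obtains in each stationary ergodic environment his no-information payoff plus half of the largest gain that also benefits the sender.

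As an application, the investor's minimax regret in the one-asset game is $(5\sqrt5-11)/2\approx0.09$ per day. His loss under calibration in the example can be arbitrarily close to $1/2$. Finally, for known preferences and a safe action that is strictly worst for the sender, we give a simple rule that secures one half up to an error $O(T^{-1/4}\sqrt{\ln T})$ over $T$ periods. This error does not depend on the numbers of states and actions (Theorem 11).

### 1.1 Related Literature

**Information disclosure:** In Kamenica and Gentzkow [2011] the receiver best responds to the sender's experiment. The closest model with receiver commitment is Bergemann et al. [2023]. It is static, the prior is common, the sender commits to an experiment, and the receiver observes that experiment. They show that quotas are optimal against a partially aligned sender with an arbitrary state-independent bias. Our disclosure problem is a variant of theirs. Theorem 4 derives it from a game with no common prior, no sender commitment and no observable experiment.

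The static arguments also owe much to Green and Laffont [1986] and to Guo and Shmaya [2023]. In the latter paper an agent can hide verifiable projects. Incentive compatibility amounts to monotonicity of the agent's payoff, and the regret-minimizing mechanism mixes a project chosen for the agent with one chosen for the principal. We adapt these ideas to the Blackwell order in Corollary 8 and Theorem 9. Kleinberg and Kleinberg [2018] obtain a factor of one half in a different problem, delegated search with a known distribution.

**Calibration and Expert Testing:** Foster and Vohra [1998] and Sandroni [2003] show that ignorant experts can pass tests. Our concern is an informed expert who feigns ignorance. Olszewski and Pęski [2011] and Chassang [2013] obtain prior-free guarantees using payments. The linear-contract argument in Section 4 follows Chassang's approach. Truthful calibration measures [Haghtalab et al., 2024, Gokul et al., 2026] address a forecaster who cares about her score, whereas ours cares about the decision.

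**Mechanisms without transfers:** Jackson and Sonnenschein [2007] and Frankel [2014] link decisions through quotas computed from a known distribution. Camara et al. [2020] remove the prior in a repeated principal–agent game. Their mechanisms do not respond to the agent's behaviour, and they compete with the best fixed policy, up to a cost of informational robustness when the agent is privately informed. Our rules respond to the sender's record, and we characterize the attainable guarantees.

**No-Regret and Online Learning:** Our tracking step is an approachability argument [Blackwell, 1956], close to the response-based version of Bernstein and Shimkin [2015]. Judging forecasts by the empirical frequencies that follow them is also the idea behind calibeating [Foster and Hart, 2023]. Our smoothing step uses approximate garblings in the spirit of Le Cam [1964].

### 1.2 Organization

Section 2 describes the game. Section 3 defines the disclosure problem, proves the reduction and derives the constants. Section 4 gives the simple rule, and Section 5 lists open questions. Appendix A contains the remaining proofs.

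## 2 Model

There are a sender (she) and a receiver (he), a finite set of states $\Omega$ and a finite set of actions $A$. Utilities are functions $\Omega\times A\to[-1,1]$, extended linearly to beliefs and mixed actions. The receiver's utility is $u_R$. The sender's utility $u$ belongs to a known nonempty set $\Theta$. When $\Theta=\{u_S\}$, we say that her preferences are *known*.

**Assumption 1** *There are $a^+,a^-\in\Delta A$ and $c>0$ such that $u(\omega,a^+)-u(\omega,a^-)\ge c$ for all $\omega\in\Omega$ and $u\in\Theta$.*

We maintain this assumption throughout. It holds if the receiver has a punishment action that is uniformly worse for the sender than some other action. With known preferences, the minimax theorem shows that it holds unless some belief makes her indifferent among all actions.

**Environment:** An environment $\mu$ is the law of a process $(s_t,\omega_t)_{t\ge1}$ of signals and states. Signals lie in a standard Borel space. Play does not affect the process. The sender knows $\mu$ and $u$. Her conditional in period $t$ is
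$$p_t=\mu(\omega_t=\cdot\mid s_1,\omega_1,\dots,s_{t-1},\omega_{t-1},s_t)\in\Delta\Omega .$$
Constant signals give the informed sender of Jain and Perchet [2024].

**Rules:** The game lasts $T$ periods. In period $t$ the sender observes $s_t$ and sends a message. The receiver chooses $a_t$, and then both observe $a_t$ and $\omega_t$. A *rule* specifies finite message sets, and a mixed action after each history the receiver can observe. It may depend on $T$ but not on $\mu$ or $u$.

The receiver commits to a rule, and the sender maximizes her expected average payoff. Best responses exist by backward induction. Let $R_T(\mu,u)$ be the infimum of the receiver's expected average payoff over her best responses.

**Guarantees:** Equip $\mathcal P=\Delta(\Delta\Omega)$ with the Wasserstein distance $W$ induced by $\|\cdot\|_1$. This makes $\mathcal P$ compact. Write $m(P)\in\Delta\Omega$ for the mean of $P$, and $\hat P_T$ for the empirical distribution of $p_1,\dots,p_T$.

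If $\mu$ is stationary and ergodic, extend it to negative times. Let $p_t^\infty$ be the conditional given $s_t$ and the entire past, and let $C_\mu$ be its law. Stationarity and martingale convergence give $\mathbb E\|p_t-p_t^\infty\|_1\to0$. By the ergodic theorem, $\mathbb E\,W(\hat P_T,C_\mu)\to0$.

For a finitely supported $P\in\mathcal P$, the *finite i.i.d. environment $P$* draws $s_t\sim P$ and $\omega_t\sim s_t$ independently across periods. Here $C_\mu=P$.

**Definition 2** *A guarantee is a bounded lower semicontinuous function $G:\mathcal P\to\mathbb R$. Consider a sequence of rules, one for each $T$.*

1. *It attains $G$ in a stationary ergodic environment $\mu$ if $\liminf_T R_T(\mu,u)\ge G(C_\mu)$ for all $u\in\Theta$.*
2. *It attains $G$ uniformly if there are $e_T\to0$ with $R_T(\mu,u)\ge\mathbb E\,G(\hat P_T)-e_T$ for all environments $\mu$ and all $u\in\Theta$.*
3. *It elicits honest forecasts if each message contains a forecast $f_t\in\Delta\Omega$, and $\frac1T\mathbb E\sum_t\|f_t-p_t\|_2^2\to0$ uniformly over environments, utilities and best responses.*

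Uniform attainment implies attainment in every stationary ergodic environment. The leading benchmark is the *full-information payoff*
$$V(P)=\int\max_{a\in A}u_R(p,a)\,dP(p).$$
It is continuous and affine. A receiver who shared all of the sender's knowledge would earn $\mathbb E\,V(\hat P_T)$.

## 3 Main Results

We first define the static problem and show that it determines the attainable guarantees. We then solve it in two settings.

### 3.1 Disclosure problem

An *experiment* is a probability $\nu$ on $S\times\Omega$, where $S$ is a finite set of signals. Let $P_\nu\in\mathcal P$ be its distribution of posteriors. For a kernel $\kappa:S\to\Delta S'$, the *garbling* $\nu\kappa$ is given by
$$\nu\kappa(s',\omega)=\sum_s\nu(s,\omega)\kappa(s'\mid s).$$
For finitely supported $P$ and $Q$, write $Q\preceq P$ if $P=P_\nu$ and $Q=P_{\nu\kappa}$ for some $\nu$ and $\kappa$. Equivalently, $Q$ is a mean-preserving contraction of $P$. Any $\nu$ with $P_\nu=P$ can be used in this definition [Blackwell, 1953].

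An *outcome* is an element $o\in\Delta(\Omega\times A)$, and $u\cdot o$ denotes the expectation of $u$ under $o$. The outcomes feasible with information $P$ form the convex set
$$K(P)=\Big\{\int p\otimes\kappa(p)\,dP(p)\ :\ \kappa:\Delta\Omega\to\Delta A\text{ Borel}\Big\}.$$
The set $K(P_\nu)$ is the polytope of outcomes obtained by acting on the signal of $\nu$. Hence $Q\preceq P$ implies $K(Q)\subseteq K(P)$ and $m(Q)=m(P)$.

**Definition 3** *A disclosure mechanism assigns an outcome $\phi(P,u)\in K(P)$ to each finitely supported $P$ and each $u\in\Theta$, in such a way that*
$$u\cdot\phi(P,u)\ge u\cdot\phi(Q,u')\qquad\text{for all }Q\preceq P\text{ and }u,u'\in\Theta.\tag{1}$$
*It secures $G$ if $u_R\cdot\phi(P,u)\ge G(P)$ for all such $P$ and $u$.*

No continuity or measurability is required of $\phi$.

### 3.2 Attainable Guarantees

**Theorem 4** *Under Assumption 1, the following are equivalent for a guarantee $G$.*

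*(i) Some sequence of rules attains $G$ in every finite i.i.d. environment.*

*(ii) Some disclosure mechanism secures $G$.*

*(iii) Some sequence of rules elicits honest forecasts and attains $G$ in every stationary ergodic environment.*

*If $G$ is continuous and convex, the rules in (iii) can be chosen to attain $G$ uniformly.*

We call $G$ *attainable* when these conditions hold.

**Proof.** Clearly (iii) implies (i).

*(i) implies (ii).* For each $T$, $P$ and $u$, fix a best response in the finite i.i.d. environment $P$. Let $\phi_T(P,u)$ be the expected empirical distribution of $(\omega_t,a_t)$. It lies in $K(P)$, because $a_t$ and $\omega_t$ are independent given $s_t$.

If $Q\preceq P$, the sender in environment $P$ can garble her signals independently so as to reproduce environment $Q$. She can then follow the best response fixed for $(Q,u')$. Thus $\phi_T$ satisfies (1). By Tychonoff's theorem, $(\phi_T)$ has a cluster point $\phi$ in $\prod_{P,u}K(P)$. Condition (1) is closed, so $\phi$ satisfies it, and $\phi$ secures $G$ by (i).

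*(ii) implies (iii).* Let $\phi$ secure $G$. Fix an integer $N\ge2$ and put $\eta=1/N$. Choose:

- a finite set $F\subset\Delta\Omega$ that is $\eta^2$-dense for $\|\cdot\|_1$;
- a finite set $\Theta_0\subseteq\Theta$ that is $\eta$-dense for $\|\cdot\|_\infty$;
- an integer $n\ge|F|^2\eta^{-4}\max\{|\Omega|,2\ln|A|\}$.

Suppose $T\ge2nN^2$. Divide time into $J=\lfloor T/n\rfloor\ge 2N^2$ blocks $I_1,\dots,I_J$ of length $n$, followed by fewer than $n$ periods in which the receiver plays a fixed action. Constants in $O(\cdot)$ depend only on $|\Omega|$, $|A|$ and $c$.

The proof uses three lemmas, all proved in Appendix A. The first makes $\phi$ robust to noise.

**Lemma 5** *There is a map $\psi$ that assigns an outcome to each experiment $\nu$ and each $u\in\Theta$, with the following properties.*

*(a) $\psi(\nu,u)$ is within $\|\cdot\|_1$-distance $\eta$ of $K(P_\nu)$.*

*(b) $u_R\cdot\psi(\nu,u)\ge G'(P_\nu)-3L\eta$ for every $L$-Lipschitz function $G'\le G$.*

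*(c) Suppose $\nu'$ is within $\|\cdot\|_1$-distance $e$ of a garbling of $\nu$. If $u,u',u^\circ\in\Theta$ and $\|u-u^\circ\|_\infty\le\eta$, then*
$$u\cdot\psi(\nu',u')\le u\cdot\psi(\nu,u^\circ)+2e/\eta+5\eta .$$

*The rule.* In each period the sender sends a forecast $f_t\in F$. With the first one she also names some $u'\in\Theta_0$. After block $k$, the receiver computes the empirical distribution $\nu_k$ of $(f_t,\omega_t)$ in that block, its marginal $m_k$ on $\Omega$, and the quadratic score
$$\beta_k=1-\frac1{2n}\sum_{t\in I_k}\|\delta_{\omega_t}-f_t\|_2^2\in[0,1].$$
He treats $\nu_k$ as the disclosed experiment and sets the target
$$y_k=(1-\sqrt\eta)\,\psi(\nu_k,u')+\sqrt\eta\;m_k\otimes\big(\beta_ka^++(1-\beta_k)a^-\big).\tag{2}$$
The last outcome in (2) uses no information, so it lies in $K(P_{\nu_k})$. Hence $y_k$ is within $\eta$ of $K(P_{\nu_k})$.

Let $\alpha_t$ be his mixed action in period $t$. Define the block outcome and the deficit by
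$$x_k=\frac1n\sum_{t\in I_k}\delta_{\omega_t}\otimes\alpha_t,\qquad Z_k=\sum_{j\le k}(y_j-x_j).$$
During block $k$ he acts as if his utility were $\lambda_k=Z_{k-1}/\|Z_{k-1}\|_2$, with $\lambda_k=0$ if $Z_{k-1}=0$. For each $f\in F$ he starts a fresh copy of the exponential weights algorithm with this utility, tuned to horizon $n$. In period $t$, the copy indexed by $f_t$ chooses $\alpha_t$ and is then updated.

**Lemma 6** *For all sequences of messages and states, $\|Z_J\|_2\le3\eta J$.*

It follows that, under any strategy of the sender, a player with utility $v$ has expected average payoff
$$\frac1J\sum_k\mathbb E\,[v\cdot y_k]+O(\eta).\tag{3}$$

*Best responses are nearly honest.* Fix $\mu$, $u$ and a best response. We compare it, on the same signals and states, with the honest strategy. That strategy names a nearest point $u^\circ\in\Theta_0$ to $u$, and sends a $\|\cdot\|_1$-nearest point $f_t^\circ\in F$ to $p_t$. Mark its quantities with $\circ$. Let $P_k$ be the empirical distribution of $p_t$ in block $k$, and put
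$$D_k=\frac1n\sum_{t\in I_k}\|f_t-f_t^\circ\|_2^2 .$$

**Lemma 7** *There are random variables $\xi_k\ge0$ with $\mathbb E\,\xi_k\le2\eta^2$ such that:*

*(a) $\nu_k$ is within $\|\cdot\|_1$-distance $2\xi_k$ of a garbling of $\nu_k^\circ$;*

*(b) $\beta_k^\circ-\beta_k\ge D_k/2-\xi_k$;*

*(c) $W(P_{\nu_k},P_k)\le3\xi_k+4\sqrt{|\Omega|D_k}+\eta^2$.*

By Assumption 1, $u(m_k,a^+)-u(m_k,a^-)\in[c,2]$. The marginal $m_k$ is the same under both strategies. So (2), Lemma 5(c) and Lemma 7(a),(b) give, on every path,
$$u\cdot(y_k^\circ-y_k)\ge-\frac{4\xi_k}\eta-5\eta+\sqrt\eta\Big(\frac c2D_k-2\xi_k\Big).$$
The honest strategy earns no more than the best response. Taking expectations and using (3), we obtain
$$\frac1J\sum_k\mathbb E\,D_k=O(\sqrt\eta).\tag{4}$$
Therefore $\frac1T\mathbb E\sum_t\|f_t-p_t\|_2^2=O(\sqrt\eta)$.

*The receiver's payoff.* Let $G'\le G$ be $L$-Lipschitz. By (2) and Lemma 5(b),
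$$u_R\cdot y_k\ge G'(P_k)-L\,W(P_{\nu_k},P_k)-3L\eta-2\sqrt\eta .$$
Now use (3), Lemma 7(c), (4) and Jensen's inequality. For every environment and every $u\in\Theta$,
$$R_T(\mu,u)\ge\frac1J\sum_k\mathbb E\,G'(P_k)-(1+L)\,O(\eta^{1/4}).\tag{5}$$

Let $N$ tend to infinity with $T$, slowly enough that $T\ge2nN^2$ for all large $T$. The resulting rules elicit honest forecasts, and they do not depend on $G'$. The functions
$$G_L(P)=\inf_{Q\in\mathcal P}\{G(Q)+L\,W(P,Q)\}$$
are $L$-Lipschitz and increase pointwise to $G$ as $L\to\infty$.

Let $\mu$ be stationary and ergodic, and let $P^\infty_n$ be the empirical distribution of $p_1^\infty,\dots,p_n^\infty$. Since $n\to\infty$,
$$\frac1J\sum_k\mathbb E\,W(P_k,C_\mu)\le\frac1{nJ}\sum_{t\le nJ}\mathbb E\|p_t-p_t^\infty\|_1+\mathbb E\,W(P_n^\infty,C_\mu)\to0 .$$
So (5) gives $\liminf_TR_T(\mu,u)\ge G_L(C_\mu)$ for every $L$. This proves (iii).

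Finally, let $G$ be continuous and convex. Then $G_L\to G$ uniformly by Dini's theorem. Convexity gives $\frac1J\sum_kG(P_k)\ge G(\hat P_{nJ})$. Also $W(\hat P_{nJ},\hat P_T)\le2n/T\to0$, and $G$ is uniformly continuous. Hence (5) gives uniform attainment. ■

For uniform attainment, condition (ii) remains necessary even if environments have no private signals (Appendix A.4). The limits below therefore also apply to uniform guarantees against a sender who only knows the law of the states.

### 3.3 Known Preferences

Let $\Theta=\{u_S\}$. For finitely supported $P$, let $\ell_G(P)$ and $h_G(P)$ be the minimum and the maximum of $u_S\cdot o$ over
$$\{o\in K(P):u_R\cdot o\ge G(P)\}.$$
They equal $+\infty$ and $-\infty$, respectively, if this set is empty.

**Corollary 8** *With known preferences, a guarantee $G$ is attainable if and only if $\ell_G(Q)\le h_G(P)$ for all finitely supported $Q\preceq P$. If $G$ is convex, it suffices to check $Q=\delta_{m(P)}$.*

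So the only incentive obstacle to a convex guarantee is a sender who pretends to know nothing beyond the base rate.

**Proof.** Necessity follows from (1). Conversely, $U(P)=\sup_{Q\preceq P}\ell_G(Q)$ is monotone for $\preceq$ and lies in $[\ell_G(P),h_G(P)]$. Since $K(P)$ is convex, some feasible outcome gives the sender exactly $U(P)$ and the receiver at least $G(P)$. These outcomes form a disclosure mechanism.

Now let $G$ be convex. If $Q=\sum_j\pi_j\delta_{q_j}\preceq P$, then $P=\sum_j\pi_jP_j$ with $m(P_j)=q_j$. A mixture of outcomes that meet $G$ at several distributions is feasible, and meets $G$, at the mixture of those distributions. Hence
$$\ell_G(Q)\le\sum_j\pi_j\ell_G(\delta_{q_j})\le\sum_j\pi_jh_G(P_j)\le h_G(P).\qquad■$$

Let $\hat a(p)$ be the receiver's best action at belief $p$, with ties broken in the sender's favour. Put $\hat u_i(p)=u_i(p,\hat a(p))$ for $i=R,S$. With $m=m(P)$, define
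$$B(P)=\sup\Big(\{0\}\cup\{u_R\cdot o-\hat u_R(m)\ :\ o\in K(P),\ u_S\cdot o>\hat u_S(m)\}\Big).$$
This is the most that a receiver who knew $P$ and saw the sender's information could gain from it, while leaving her better off than under no communication. The function $B$ is lower semicontinuous (Appendix A.5).

We call $0\in A$ a *safe action* if $u_R(\omega,0)=0$ and $u(\omega,0)=0\le u(\omega,a)$ for all $\omega$, $a$ and $u\in\Theta$. The zeros are a normalization. What matters is that the sender likes this action least.

In the *$d$-asset game*, $\Omega=\{-1,1\}^d$ and $A=\{0,1,\dots,d\}$. Action $0$ is safe, and $u_R(\omega,j)$ is the $j$-th coordinate of $\omega$. For $d=1$ the sender gets $1$ from a purchase. This is the game of the introduction.

**Theorem 9** *Suppose the sender's preferences are known.*

*(a) The guarantee $\hat u_R(m(P))+\frac12B(P)$ is attainable.*

*(b) If there is a safe action, $\frac12V$ is attained uniformly over all environments.*

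*(c) In the one-asset game, neither guarantee is attainable if $\frac12$ is replaced by a larger constant.*

**Proof.** Let $o_0(P)=m\otimes\delta_{\hat a(m)}$ in case (a) and $o_0(P)=m\otimes\delta_0$ in case (b), where $m=m(P)$. Measure the two players' gains by
$$r(o)=u_R\cdot(o-o_0),\qquad s(o)=u_S\cdot(o-o_0).$$
For finitely supported $P$, choose $y,x\in K(P)$ as follows: $y$ maximizes $r$ subject to $s\ge0$, and $x$ maximizes $s$ subject to $r\ge0$. Put $h(P)=s(x)$. Garbling shrinks $K$ and leaves $o_0$ unchanged, so $h$ is monotone for $\preceq$.

Since $r(y)\ge0$, we have $0\le s(y)\le h(P)$. Choose $\gamma\in[0,1]$ with $s(y)=\gamma h(P)$, and set
$$\phi(P)=\tfrac12y+\tfrac{1-\gamma}2x+\tfrac\gamma2o_0 .$$
Then $s(\phi(P))=h(P)/2$, so (1) holds. Moreover, $r(\phi(P))\ge r(y)/2$.

In case (a), $r(y)\ge B(P)$. In case (b), the constraint $s\ge0$ always holds, so $r(y)=V(P)$. Theorem 4 now gives (a) and (b). Part (c) is proved together with the next theorem. ■

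### 3.4 Unknown Commissions

Let $A=\{0,1,\dots,d\}$, where $0$ is safe. The sender receives a commission $\theta_j\ge0$ when action $j\ge1$ is taken. The receiver knows only that some commission is positive. After rescaling, $\Theta$ consists of all $\theta\in[0,1]^d$ with $\max_j\theta_j=1$. Assumption 1 holds with $a^-=0$, $a^+$ uniform on $\{1,\dots,d\}$ and $c=1/d$.

**Theorem 10** *With unknown commissions on $d$ actions, $V/(d+1)$ is attained uniformly over all environments. In the $d$-asset game, $\alpha V$ is not attainable for any $\alpha>1/(d+1)$.*

**Proof.** Write $q_j(o)$ for the probability of action $j$ under $o$.

*Attainability.* Fix a finitely supported $P$. Let $y\in K(P)$ take a receiver-optimal action at each posterior, and let $o_0$ always take action $0$. Let $x^j$ maximize $q_j$ among the outcomes in $K(P)$ that use only actions $0$ and $j$ and give the receiver at least $0$. Then $h_j(P)=q_j(x^j)$ is monotone for $\preceq$.

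Replacing all actions other than $j$ by $0$ in $y$ gives a candidate for $x^j$. Hence $q_j(y)=\gamma_jh_j(P)$ for some $\gamma_j\in[0,1]$. For every $u\in\Theta$, set
$$\phi(P,u)=\frac1{d+1}\Big[y+\sum_{j=1}^d\big((1-\gamma_j)x^j+\gamma_jo_0\big)\Big].$$
Action $j$ has probability $h_j(P)/(d+1)$, so (1) holds for all nonnegative commissions. The receiver gets at least $V(P)/(d+1)$. Theorem 4 applies.

*Optimality.* The idea is to reveal the assets one at a time, each much more valuable than the last. The receiver must keep buying the old assets, since the sender may be paid for them.

Fix a small $\varepsilon>0$ and put $v_j=\varepsilon^{d+2-j}$. Consider the following signals. Their probabilities are the weights divided by $M=1+\varepsilon+2\sum_jv_j$. Given the signal, the coordinates of the state are independent with the stated means.

| Signal | Weight | Mean return of asset $i$ |
|---|---|---|
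| $g$ | $\varepsilon$ | $1$ |
| $b$ | $1$ | $v_i-\varepsilon$ |
| $e_j$, for $1\le j\le d$ | $2v_j$ | $-1$ if $i=j$, and $0$ otherwise |

Let $P$ be the distribution of posteriors. Let $Q_j$ result from revealing $e_1,\dots,e_j$ and pooling all other signals. Then $Q_1\preceq\dots\preceq Q_d\preceq P$.

In the pool of $Q_j$, the weighted sum of the mean returns of asset $i$ is $v_i$ for $i\le j$ and $-v_i$ for $i>j$. The pool has weight at least $1$. Outside it, no asset has a positive mean. Since $v_i\le\varepsilon v_j$ for $i<j$,
$$V(Q_j)=v_j/M,\qquad u_R\cdot o\le v_j\,(q_j(o)+\varepsilon)\quad\text{for }o\in K(Q_j).$$
Suppose $\phi$ secures $\alpha V$, and put $\bar\alpha=\alpha/M-\varepsilon$. Then
$$q_j(\phi(Q_j,u))\ge\bar\alpha\qquad\text{for all }j\text{ and all }u\in\Theta.\tag{6}$$

Let $u^j\in\Theta$ pay $1$ on assets $1,\dots,j$ and $0$ otherwise. We claim that $u^j\cdot\phi(Q_j,u^j)\ge j\bar\alpha$. For $j=1$ this is (6). For the induction step, apply (1), then (6), then (1):
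$$\begin{aligned}u^{j+1}\cdot\phi(Q_{j+1},u^{j+1})&\ge u^{j+1}\cdot\phi(Q_{j+1},u^j)\\&\ge u^j\cdot\phi(Q_{j+1},u^j)+\bar\alpha\\&\ge u^j\cdot\phi(Q_j,u^j)+\bar\alpha .\end{aligned}$$

By (1) once more, $\phi(P,u^d)$ buys some asset with probability at least $d\bar\alpha$. So the probability that the signal is $b$ and an asset is bought is at least $d\bar\alpha-1+1/M$. Each such purchase loses at least $\varepsilon-\varepsilon^2$ in expectation. Since $V(P)=\varepsilon/M$,
$$\frac{\alpha\varepsilon}M\le\frac\varepsilon M-(\varepsilon-\varepsilon^2)\Big(d\bar\alpha-1+\frac1M\Big).$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\alpha\le1-d\alpha$, as required.

For $d=1$, the set $\Theta$ is a singleton. The unconditional mean return is negative, so $\hat u_R=\hat u_S=0$ at the common mean of $Q_1$ and $P$. Thus $B=V$ at both distributions. This proves Theorem 9(c) for both guarantees. ■

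### 3.5 Application: Financial Advice

The investor may care about his additive loss rather than his share. In the example of the introduction, the calibration test costs him $m$ per day, which can be close to $1/2$. Corollary 8 gives the smallest worst-case loss over all rules.

**Proposition 1** *In the one-asset game, $V-\rho$ can be attained uniformly if and only if $\rho\ge\rho^*=(5\sqrt5-11)/2$.*

**Proof.** Identify a belief with the mean return $z\in[-1,1]$. The function $t^2(1-t)/(1+t)$ has maximum $\rho^*$ on $[0,1]$, reached at $t=(\sqrt5-1)/2$. Let $G=V-\rho$, which is continuous and affine.

For necessity, take this $t$. Let $P$ put mass $t$ on $z=1$ and mass $1-t$ on $z=-t$. Its mean is $t^2$. Then $\ell_G(\delta_{t^2})\ge1-\rho/t^2$ and $h_G(P)\le t+\rho/t$. Corollary 8 gives $\rho\ge t^2(1-t)/(1+t)=\rho^*$.

For sufficiency, let $\rho=\rho^*$, and let $P$ be finitely supported with mean $\bar z$. If $\bar z\le\rho$, then $\ell_G(\delta_{\bar z})=0\le h_G(P)$. Otherwise $\ell_G(\delta_{\bar z})=1-\pi$, where $\pi=\rho/\bar z$. We must buy with probability at least $1-\pi$ under $P$, at a loss of at most $\rho$.

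If $P(z<0)\le\pi$, buy whenever $z\ge0$. Otherwise, buy except on the lowest mass $\pi$ of beliefs, and let $-x<0$ be the cutoff. Let $\Lambda$ be the resulting loss. Purchases with $z<0$ have mass at least $\Lambda/x$, so
$$\bar z\le-\pi x-\Lambda+(1-\pi-\Lambda/x).$$
If $\Lambda>\rho$, this gives
$$1-\bar z>\rho(1+x)\Big(\frac1{\bar z}+\frac1x\Big)\ge\rho\Big(1+\frac1{\sqrt{\bar z}}\Big)^2 .$$
With $t=\sqrt{\bar z}$, this reads $\rho<t^2(1-t)/(1+t)$, a contradiction. Corollary 8 and Theorem 4 complete the proof. ■

## 4 A simple rule with an explicit rate

The rules of Theorem 4 use a grid of forecasts, so their error bounds deteriorate with the number of states. For the one-half guarantee this can be avoided, if we ask for recommendations instead of forecasts.

Assume that preferences are known, that $0$ is safe, and that $u_S(\omega,a)\ge c>0$ for all $\omega$ and all $a\ne0$. Put $w=u_S-c\,u_R$. Then $w\in[0,2]$ and $w(\cdot,0)=0$. For $T\ge2$, set
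$$n=\lceil\sqrt T\rceil,\qquad b=\sqrt{2n\ln T},\qquad L=3n^{3/2}\sqrt{\ln T}+2n+1.$$
Divide time into $J\le n$ blocks $I_k$, each of length at most $n$.

In each period the sender names a *trial* action $x_t$, which is only evaluated on paper, and a *live* action $z_t$. Once the sum of $u_R(\omega_t,x_t)$ in the current block falls below $-b$, her remaining trial actions in that block are replaced by $0$. We write $x_t$ for the action after replacement. The receiver keeps two accounts,
$$H_t=\sum_{i\le t}w(\omega_i,x_i),\qquad Y_t=\sum_{i\le t}w(\omega_i,a_i).$$
He plays $a_t=z_t$ if $Y_{t-1}\le H_{t-1}/2+L$, and $a_t=0$ otherwise.

**Theorem 11** *Under the assumptions of this section, in every environment, a sender strategy whose expected average payoff is within $\Delta$ of optimal gives the receiver at least*
$$\frac12\,\mathbb E\,V(\hat P_T)-\frac{C\sqrt{\ln T}}{c\,T^{1/4}}-\frac\Delta c ,$$
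*where $C$ is a universal constant.*

**Proof.** Let $h_k$ be the largest expected increase of $H$ over block $k$, conditional on the signals and states before that block. This is a finite-horizon control problem with finitely many actions, and earlier play does not affect it. Let $x^*$ be an optimal trial policy in every block, and put $H^*=\sum_k\mathbb E\,h_k$.

*Upper bound on the sender's payoff.* Since $H$ is nondecreasing, $Y_T\le H_T/2+L+2$ on every path. Also $\mathbb E\,H_T\le H^*$. So a strategy that gives the receiver an expected average payoff $R$ gives the sender an expected total of at most
$$H^*/2+L+2+cTR.\tag{7}$$

*A strategy available to the sender.* Let $y_t=\hat a(p_t)$, so that $u_R(p_t,y_t)\ge0$. Let $g_k$ be the expectation of $\sum_{t\in I_k}w(\omega_t,y_t)$ given the signals and states before block $k$. If $y$ is used as the trial policy, the maximal Azuma–Hoeffding inequality bounds the conditional probability of replacement in the block by $e^{-b^2/(2n)}=1/T$. Hence $h_k\ge g_k-2|I_k|/T$.

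Choose $\gamma_k\in[0,1]$ with $\gamma_kh_k=\min\{g_k,h_k\}$. Let the sender use $x^*$ as her trial policy. In each period of block $k$, let her draw $z_t$ equal to $y_t$, $x_t^*$ or $0$, with probabilities $\frac12$, $\frac{1-\gamma_k}2$ and $\frac{\gamma_k}2$. Put
$$X_t=\sum_{i\le t}w(\omega_i,z_i)-H_t/2.$$
The increment of $X$ over block $k$ lies in $[-n,2n]$. Its conditional mean is $(g_k-\gamma_kh_k)/2\in[0,|I_k|/T]$. These means sum to at most $1$, and within a block $X$ rises by at most $2n$. The maximal Azuma–Hoeffding inequality, applied across blocks, gives $\max_tX_t\le L$ with probability at least $1-1/T$. On that event, $a_t=z_t$ for all $t$.

In each block, the trial payoffs $u_R(\omega_t,x_t^*)$ sum to at least $-b-1$. Also $\mathbb E\,X_T\ge0$. The sender's expected total is therefore at least
$$\mathbb E\sum_tu_S(\omega_t,z_t)-1\ \ge\ \frac{H^*}2+\frac c2\Big(T\,\mathbb E\,V(\hat P_T)-J(b+1)\Big)-1.\tag{8}$$

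For a strategy within $\Delta$ of optimal, (7) is at least the right side of (8) minus $\Delta T$. The term $H^*/2$ cancels, which leaves
$$R\ge\frac12\,\mathbb E\,V(\hat P_T)-\frac{J(b+1)}{2T}-\frac{L+3}{cT}-\frac\Delta c .$$
Both $J(b+1)$ and $L+3$ are $O(T^{3/4}\sqrt{\ln T})$, and $c\le1$. ■

## 5 Conclusion and Future Work

A forecasting record lets an expert prove that she is informed, but not that she has told everything she knows. Under Assumption 1, the resulting disclosure constraints determine what a committed receiver without a prior can guarantee over a long horizon. For continuous convex guarantees, they do so on all processes. With a safe action, the optimal worst-case share of the full-information payoff is $1/2$ for known preferences and $1/(d+1)$ for $d$ unknown commissions.

Several questions remain. Theorem 4 covers unknown state-dependent preferences, but we have not computed the optimal share in that case. We do not know whether the rate in Theorem 11 is optimal. Our proofs also use that states are exogenous and always observed, and it would be useful to know what survives without these features.

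## A Omitted Proofs

We use the following bound for two experiments with the same signal set:
$$W(P_\nu,P_{\nu'})\le3\|\nu-\nu'\|_1.\tag{9}$$
To prove it, let $g$ be $1$-Lipschitz on $\Delta\Omega$, shifted so that $|g|\le1$. For $x\in\mathbb R_+^\Omega$ put $\tilde g(x)=\|x\|_1\,g(x/\|x\|_1)$, with $\tilde g(0)=0$. For nonzero $x$ and $y$,
$$|\tilde g(x)-\tilde g(y)|\le\big|\|x\|_1-\|y\|_1\big|+\Big\|\frac{\|y\|_1}{\|x\|_1}x-y\Big\|_1\le3\|x-y\|_1 .$$
The final bound also holds when $x$ or $y$ is zero. Since $\int g\,dP_\nu=\sum_s\tilde g(\nu(s,\cdot))$, Kantorovich duality gives (9).

### A.1 Proof of Lemma 5

For $\tau\ge0$, let $\mathcal N_\tau(\nu)$ be the set of experiments within $\|\cdot\|_1$-distance $\tau$ of some garbling of $\nu$. Define
$$U_\tau(\nu,u)=\sup_{\nu'\in\mathcal N_\tau(\nu)}u\cdot\phi(P_{\nu'},u)\in[-1,1].$$
This is nondecreasing in $\tau$. By (1), $u\cdot\phi(P,u)=\max_{u'}u\cdot\phi(P,u')$. So $U_\tau$ is $1$-Lipschitz in $u$ for $\|\cdot\|_\infty$. Garbling does not increase $\|\cdot\|_1$-distances, which gives
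$$\nu'\in\mathcal N_e(\nu)\quad\Longrightarrow\quad U_\tau(\nu',u)\le U_{\tau+e}(\nu,u).\tag{10}$$

*The supremum can be approached near $\nu$.* Call $\hat\nu$ a *$\tau$-perturbation* of $\nu$ if $\|\hat\nu-\tilde\nu\|_1\le\tau$ for some garbling $\tilde\nu$ of $\nu$ with $P_{\tilde\nu}=P_\nu$. Such experiments belong to $\mathcal N_\tau(\nu)$. We show that restricting the supremum to them does not change it.

Suppose $\|\nu'-\nu\kappa\|_1\le\tau$. Define two experiments with signal set $S\times S'$:
$$\tilde\nu(s,s',\omega)=\nu(s,\omega)\kappa(s'\mid s),\qquad\hat\nu(s,s',\omega)=\nu'(s',\omega)\,\tilde\nu(s\mid s',\omega).$$
The conditional distribution is chosen arbitrarily where it is undefined. Then $P_{\tilde\nu}=P_\nu$, and $\|\hat\nu-\tilde\nu\|_1=\|\nu'-\nu\kappa\|_1\le\tau$. Forgetting $s$ turns $\hat\nu$ into $\nu'$. So (1) gives $u\cdot\phi(P_{\hat\nu},u)\ge u\cdot\phi(P_{\nu'},u)$, as required.

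*Definition of $\psi$.* Put $\tau_j=j\eta^2$. For $j=1,\dots,N$, choose a $\tau_j$-perturbation $\hat\nu_j$ of $\nu$ with $u\cdot\phi(P_{\hat\nu_j},u)\ge U_{\tau_j}(\nu,u)-\eta$. Set
$$\psi(\nu,u)=\frac1N\sum_{j=1}^N\phi(P_{\hat\nu_j},u),\qquad\bar U(\nu,u)=\frac1N\sum_{j=1}^NU_{\tau_j}(\nu,u).$$

*(a) and (b).* We have $\tau_j\le\eta$ for $j\le N$. Applying the same decision kernel to $\hat\nu_j$ and to the corresponding $\tilde\nu_j$ shows that each point of $K(P_{\hat\nu_j})$ is within $\eta$ of $K(P_\nu)$. Convexity gives (a). By (9), $W(P_{\hat\nu_j},P_\nu)\le3\eta$. Since $\phi$ secures $G\ge G'$, this gives (b).

*(c).* Let $i=\lceil e/\eta^2\rceil$. By (1) and (10),
$$u\cdot\psi(\nu',u')\le\bar U(\nu',u)\le\frac1N\sum_{j=1}^NU_{\tau_{j+i}}(\nu,u).$$
The last expression exceeds $\bar U(\nu,u)$ by
$$\frac1N\sum_{j=1}^i\big(U_{\tau_{N+j}}(\nu,u)-U_{\tau_j}(\nu,u)\big)\le\frac{2i}N\le\frac{2e}\eta+2\eta .$$
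Finally,
$$\bar U(\nu,u)\le\bar U(\nu,u^\circ)+\eta\le u^\circ\cdot\psi(\nu,u^\circ)+2\eta\le u\cdot\psi(\nu,u^\circ)+3\eta.\qquad■$$

### A.2 Proof of Lemma 6

For payoffs in $[-1,1]$, exponential weights tuned to horizon $n$ has regret at most $\sqrt{2n\ln|A|}$ on every sequence of at most $n$ rounds. Here payoffs are evaluated at the mixed actions [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

We have $\|\lambda_k\|_\infty\le1$. Summing the regret bound over the copies gives
$$\lambda_k\cdot x_k\ge\max_{o\in K(P_{\nu_k})}\lambda_k\cdot o-|F|\sqrt{2\ln|A|/n}\ge\lambda_k\cdot y_k-2\eta .$$
The second inequality uses the choice of $n$, and that $y_k$ is within $\eta$ of $K(P_{\nu_k})$. Since $\|y_k-x_k\|_2^2\le2$,
$$\|Z_k\|_2^2\le\|Z_{k-1}\|_2^2+4\eta\|Z_{k-1}\|_2+2\le(\|Z_{k-1}\|_2+2\eta)^2+2 .$$
By induction, $\|Z_k\|_2\le2\eta k+\sqrt{2k}$. As $J\ge2/\eta^2$, we get $\|Z_J\|_2\le3\eta J$. ■

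### A.3 Proof of Lemma 7

For $f,f'\in F$, let $I(f,f')=\{t\in I_k:f_t=f,\ f_t^\circ=f'\}$. Define
$$\xi_k=\frac1n\sum_{f,f'}\Big\|\sum_{t\in I(f,f')}(\delta_{\omega_t}-f')\Big\|_1 .$$
Replacing $f'$ by $p_t$ in the inner sums changes this by at most $\eta^2$.

The players' randomizations are independent of the environment. So $\omega_t$ has conditional law $p_t$ given everything that precedes it, including $f_t$ and $f_t^\circ$. The $|F|^2|\Omega|$ quantities
$$\sum_{t\in I(f,f')}\big(\mathbf 1_{\{\omega_t=\omega\}}-p_t(\omega)\big)$$
are therefore sums of martingale differences. Their second moments add up to $\sum_{t\in I_k}\mathbb E\|\delta_{\omega_t}-p_t\|_2^2\le n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\xi_k\le\eta^2+|F|\sqrt{|\Omega|/n}\le2\eta^2 .$$

*(a)* Let $n(f')=\sum_f|I(f,f')|$. Put $\kappa(f\mid f')=|I(f,f')|/n(f')$, with $\kappa(\cdot\mid f')$ arbitrary if $n(f')=0$. Define $\pi^\circ(f',\omega)=n(f')f'(\omega)/n$. The triangle inequality gives $\|\nu_k^\circ-\pi^\circ\|_1\le\xi_k$ and $\|\nu_k-\pi^\circ\kappa\|_1\le\xi_k$. Hence $\|\nu_k-\nu_k^\circ\kappa\|_1\le2\xi_k$.

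*(b)* Expanding the squares,
$$\beta_k^\circ-\beta_k=\frac{D_k}2+\frac1n\sum_{f,f'}(f'-f)\cdot\sum_{t\in I(f,f')}(\delta_{\omega_t}-f').$$
The last term is at least $-\xi_k$, because $\|f'-f\|_\infty\le1$.

*(c)* Define $\pi(f,\omega)=|\{t\in I_k:f_t=f\}|\,f(\omega)/n$. Then $P_\pi$ is the empirical distribution of the forecasts in block $k$. By Cauchy–Schwarz, $\frac1n\sum_{t\in I_k}\|f_t-f_t^\circ\|_1\le\sqrt{|\Omega|D_k}$. Therefore
$$\|\nu_k-\pi\|_1\le\xi_k+\sqrt{|\Omega|D_k},\qquad W(P_\pi,P_k)\le\sqrt{|\Omega|D_k}+\eta^2 .$$
Combining these with (9) gives (c). ■

### A.4 Necessity without private signals

Suppose the inequality in Definition 2.2 holds for all environments with constant signals. For a finitely supported $P$, draw $p_1,\dots,p_T$ independently from $P$. Let the states be independent with these laws, and fix a best response for each such environment. Define $\phi_T(P,u)$ as the expected empirical outcome, averaged over the draw.

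Again $\phi_T(P,u)\in K(P)$. If $Q\preceq P$, the sender can garble her known sequence into $q_1,\dots,q_T$, independent with law $Q$. Conditional on the $q_t$, the states are independent with laws $q_t$. So she can reproduce $\phi_T(Q,u')$ on average, and (1) holds.

The law of large numbers and lower semicontinuity give $\liminf_Tu_R\cdot\phi_T(P,u)\ge G(P)$. Any cluster point of $(\phi_T)$ is a disclosure mechanism that secures $G$. ■

### A.5 Lower semicontinuity of $B$

Let $P_i\to P$, and let $o\in K(P)$ be generated by $\kappa$ and satisfy $u_S\cdot o>\hat u_S(m(P))$. Take an optimal coupling $(p,p')$ of $P$ and $P_i$, and set $\kappa_i(p')=\mathbb E[\kappa(p)\mid p']$. This generates $o_i\in K(P_i)$ with $\|o_i-o\|_1\le W(P,P_i)$.

The function $\hat u_S$ is upper semicontinuous, because ties favour the sender. Hence $u_S\cdot o_i>\hat u_S(m(P_i))$ for large $i$. Since $\hat u_R$ is continuous,
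$$\liminf_iB(P_i)\ge u_R\cdot o-\hat u_R(m(P)).$$
Taking the supremum over $o$, and using $B\ge0$, gives $\liminf_iB(P_i)\ge B(P)$. ■
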